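\documentclass[12pt]{article}

\usepackage{geometry}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{natbib}

\newcommand{\df}{\mathrm{d}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\Dir}{\mathcal{E}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\Cov}{\operatorname{Cov}}
\newcommand{\KL}{\operatorname{KL}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}

\title{\bf Linear Spectral Independence: Nearly Sharp Warm-Start Mixing Times for Gibbs Samplers on Sparse Log-Concave Targets}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
Consider a density on $\R^n$ that is a product of log-concave factors, in which each coordinate interacts with at most $D$ others. The factors may be non-smooth and may encode hard constraints. Let $\kappa$ be the largest eigenvalue of the covariance matrix after each coordinate is scaled to have unit expected conditional variance. We prove that the mixing time of the random-scan Gibbs sampler from a warm start is $n\kappa$, up to a factor polynomial in $D$ and $\log(n\kappa)$. Thus the classical formula for Gaussian targets gives the right answer, up to logarithms, for all such targets of bounded degree. No assumption is made on curvature, on the strength of the interactions, or on pinned distributions. For uniform distributions on convex bodies our bound is linear in $D$, and this cannot be improved. We also show that the result has no counterpart for the spectral gap. As an illustration, we treat random surfaces with an arbitrary even convex potential.
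\end{abstract}

\section{Introduction}

Gibbs samplers are most attractive when the target is a graphical model, since an update then involves only a few neighboring coordinates. For a Gaussian target, the convergence rate of the random-scan sampler is known exactly. The slowest function is linear, and the spectral gap is $1/(n\kappa)$, where $\kappa$ is the largest eigenvalue of a normalized covariance matrix \citep{amit,robertssahu}. This paper asks how much of that description survives for other continuous graphical models.

On finite spaces, the theory of spectral independence \citep{alo} gives an answer of this kind. If the interaction graph has bounded degree, the marginals are bounded below, and a normalized covariance matrix is bounded under every pinning of coordinates, then the sampler mixes in optimal time \citep{clv}. \citet{qinwang} brought spectral independence to general state spaces through their spectral telescope. Their bounds require nonlinear correlation coefficients, or influence matrices, under every pinning. They point out that the conditional distributions involved are often intractable. Their example also shows that multiplying the bounds from the different levels can lose a power of~$n$.

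Our main result, Theorem~\ref{thm:main}, removes both difficulties for products of log-concave factors on graphs of bounded degree, provided that the chain has a warm start. Only linear functions have to be examined, and only under the target itself. Corollary~\ref{cor:mix} states that the warm-start mixing time $T$ satisfies
\[
c\, n\kappa \;\le\; T \;\le\; n\kappa\,\bigl[C(D+1)\log(n\kappa)\bigr]^{C},
\]
where $D$ is the maximum degree and $c,C$ are absolute constants. Since both sides are linear in~$\kappa$, this identifies the mixing time of slow chains as well as fast ones. For uniform distributions, Theorem~\ref{thm:uniform} reduces the dependence on the degree to a single factor $D+1$, which is necessary.

The closest earlier results are of two types. \citet{alz} proved entropy contraction at rate $1/n$ times an inverse condition number, for strongly convex potentials that are smooth apart from a separable term. This does not cover constraints that couple coordinates. For uniform distributions on convex bodies, polynomial bounds were given by \citet{ns} and \citet{lv}. \citet{kv} improved them to a spectral gap of order at least $1/(n^3C_P)$, where the body contains a unit ball and $C_P$ is its Poincar\'e constant. Their result needs no sparsity and depends better on the starting distribution than ours. For the polytope of Lipschitz functions on a graph of bounded degree, however, our warm-start bound is smaller by a factor $n^2$, up to logarithms, and comes with a matching lower bound. Sharp results for general convex interactions were obtained for one-dimensional interfaces by \citet{cll}.

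We outline the proof below. Section~\ref{sec:prelim} collects notation and known facts, and Section~\ref{sec:main} states the results. Section~\ref{sec:example} applies them to random surfaces and shows which restrictions are necessary. The main proofs are in Section~\ref{sec:proofs}.

\subsection{Flows along the boundary: High level ideas}

Suppose that the target is uniform on a polytope $K$. To bound the variance of $f$, write $f$ as the divergence of a vector field $v$ and integrate along coordinate chords. If $v$ vanishes on $\partial K$, then $\partial_iv_i$ has mean zero on every chord in direction~$i$, and the Dirichlet form of the Gibbs sampler appears at once. This is the approach of \citet{kv}. Forcing $v$ to vanish on the boundary is what costs them a factor~$n^2$.

We allow $v$ to slide along $\partial K$. This leaves a boundary term, which compares the averages of $f$ over chords that end at the same point. Two such chords lie in a plane, and an inequality for planar convex sets bounds the comparison by the Dirichlet form. Only coordinates that share a constraint are compared, so the degree takes the place of the dimension.

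The cost of this step is $\sum_i\int v_i^2/\ell_i^2$, where $\ell_i$ is the length of the chord in direction~$i$. In high dimension a typical point has some very short chords, so these cannot be discarded. We control them by a Hardy inequality whose constant is essentially the Poincar\'e constant. By the theorem of \citet{klartag}, the latter is governed by the covariance matrix.

Finally, general factors are turned into hard constraints by auxiliary variables. The covariance of the new variables is bounded by applying the resulting inequality to the factors themselves.

\section{Preliminaries}\label{sec:prelim}

Throughout, $n\ge2$. The letters $c,C$ denote positive absolute constants that may change from line to line, and $a\lesssim b$ means $a\le Cb$. We identify a distribution with its density. For a matrix, $\|\cdot\|$ is the operator norm, and $\|\cdot\|_2$ is the norm of $L^2(\pi)$.

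Let $\pi$ be a log-concave density on $\R^n$ and let $X\sim\pi$. Write $P_if=\E[f(X)\mid X_{-i}]$. The random-scan Gibbs sampler has Markov operator $P=n^{-1}\sum_iP_i$. Put
\[
\Dir_i(f)=\|f-P_if\|_2^2,\qquad \Dir(f)=\sum_{i=1}^n\Dir_i(f).
\]
Then $0\preceq P\preceq \mathrm{Id}$ and $\langle f,f-Pf\rangle_\pi=\Dir(f)/n$. The warm-start mixing time $T(M,\varepsilon)$ is the least $t$ such that $\nu P^t$ is within total variation distance $\varepsilon$ of $\pi$ for every distribution $\nu\le M\pi$. Lower bounds come from the usual test function argument.

\begin{lemma}\label{lem:lower}
If $h(X)$ has a log-concave density on $\R$, then $T(4,1/4)\ge n\Var(h)/[512\,\Dir(h)]$.
\end{lemma}

\begin{proof}
Let $\Var(h)=1$. The density of $h(X)$ is then at most~1, so its upper quartile exceeds its median by at least $1/4$. For the stationary chain, $\E[h(X(t))-h(X(0))]^2\le2t\Dir(h)/n$. Start from $\pi$ conditioned on $h$ exceeding its upper quartile. By Chebyshev's inequality, $h(X(t))$ is below the median with probability at most $128t\Dir(h)/n$. At time $T(4,1/4)$ this probability is at least $1/4$.
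\end{proof}

We use Pr\'ekopa's theorem, that marginals of log-concave functions are log-concave, and the following known facts.

\begin{enumerate}
\item[(F1)] Let $\phi$ be positive and concave, with mean $a$ under a log-concave distribution. Its survival function is log-concave by Pr\'ekopa's theorem. Hence $\E\phi^3\le6a^3$ and $\Prob(\phi\le\tau)\le\tau/a$ \citep[Chapter~4]{bp}.

\item[(F2)] The least $C_P$ such that $\Var(g)\le C_P\|\nabla g\|_2^2$ for all $g$ satisfies $C_P\lesssim\|\Cov\pi\|\log n$ \citep{klartag}. A Poincar\'e inequality implies exponential concentration \citep{gm}. In particular, $\E|X-\E X|^4\lesssim n^2C_P^2$, and if $\pi(A)\ge\epsilon$ with $\epsilon\le1/2$, then the neighborhood of $A$ of radius $C\sqrt{C_P}\log(1/\epsilon)$ has measure at least $1-\epsilon$.

\item[(F3)] If $Q$ is positive definite and $-\log\pi(x)-x^\top Qx/2$ is convex, then $\Var(g)\le\E[\nabla g^\top Q^{-1}\nabla g]$ \citep{bl}.

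\item[(F4)] Let $\pi\propto e^{-\theta\cdot x}$ on a smooth convex body, and let $H_t$ be the semigroup of $\mathcal L=\Delta-\theta\cdot\nabla$ with Neumann boundary conditions. Then $|\nabla H_tf|\le\|f\|_\infty/\sqrt{2t}$ \citep[Chapter~3]{wang}. For $u$ in the domain of $\mathcal L$, Reilly's formula gives $\sum_{i,j}\|\partial_i\partial_ju\|_2^2\le\|\mathcal Lu\|_2^2$ \citep[see][]{km}.

\item[(F5)] Let $Y,Y'$ have bounded, compactly supported densities, and let them be coupled optimally for the quadratic cost. Then $Y'$ is a function of $Y$. For $0<s<1$, the point $Y_s=(1-s)Y+sY'$ determines $Y$, and differential entropy satisfies $\mathsf h(Y_s)\ge(1-s)\mathsf h(Y)+s\,\mathsf h(Y')$ \citep{mccann}.

\item[(F6)] Let $A^R$ denote the closed $R$-neighborhood of $A$. If $\nu(A)\le\pi(A^R)+\epsilon$ for all closed $A$, then some coupling of $\nu$ and $\pi$ has $\Prob(|X-X'|>R)\le\epsilon$ \citep{strassen}.
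\end{enumerate}

We will also approximate targets. Suppose that unnormalized densities converge almost everywhere and are dominated by an integrable function with finite second moments. Then the covariance matrices converge, and so do $\Var(f)$ and $\Dir_i(f)$ when $f$ is bounded or linear. This follows by dominated convergence from
\begin{equation}\label{eq:approx}
\Dir_i(f)=\int f^2\pi\,\df x-\int\frac{(\int f\pi\,\df x_i)^2}{\int\pi\,\df x_i}\,\df x_{-i}.
\end{equation}

\section{Linear Spectral Independence}\label{sec:main}

\subsection{Sparse targets and the coefficient $\kappa$}

We consider densities of the form
\begin{equation}\label{eq:model}
\pi(x)\propto\exp\Bigl\{-\sum_aV_a(x_{S_a})\Bigr\},
\end{equation}
where the sum is finite, $S_a\subset\{1,\dots,n\}$, and each $V_a$ is convex and lower semicontinuous with values in $(-\infty,\infty]$. Two distinct coordinates are \emph{adjacent} if they belong to a common $S_a$. Let $d_i$ be the number of coordinates adjacent to $i$, and let $D=\max_id_i$.

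Define $\sigma_i^2=\E\Var(X_i\mid X_{-i})$ and
\[
\kappa=\lambda_{\max}\left[\Bigl(\frac{\Cov(X_i,X_j)}{\sigma_i\sigma_j}\Bigr)_{i,j}\right]=\max_{h\ne0\text{ linear}}\frac{\Var(h)}{\Dir(h)}.
\]
The coefficient $\kappa$ is at least~1 and does not change when coordinates are rescaled. The number $1-1/(n\kappa)$ is the largest lag-one autocorrelation of a linear statistic of the stationary chain.

\subsection{From linear functions to bounded functions}

\begin{theorem}\label{thm:main}
Let $\pi$ have the form~\eqref{eq:model}. For every bounded measurable $f$ and every $\delta\in(0,1/2]$,
\[
\Var(f)\le\kappa\Bigl[C(D+1)\log\frac{n\kappa}{\delta}\Bigr]^{C}\,\Dir(f)+\delta\|f\|_\infty^2 .
\]
\end{theorem}

This is a weak Poincar\'e inequality in the sense of \citet{rw}. See \citet{alpw} for the use of such inequalities in Markov chain Monte Carlo. When all factors are hard constraints, we can be more precise.

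\begin{theorem}\label{thm:uniform}
Suppose that each $V_a$ in~\eqref{eq:model} takes only the values $0$ and $\infty$, so that $\pi$ is uniform on a convex body. For $f$ and $\delta$ as above,
\[
\Var(f)\le C\kappa\log^7\Bigl(\frac{n\kappa}{\delta}\Bigr)\sum_{i=1}^n(1+d_i)\,\Dir_i(f)+\delta\|f\|_\infty^2 .
\]
\end{theorem}

\subsection{Mixing times}

\begin{corollary}\label{cor:mix}
Let $\pi$ have the form~\eqref{eq:model}, and let $M\ge4$ and $0<\varepsilon\le1/4$. Then
\[
\frac{n\kappa}{512}\le T(M,\varepsilon)\le n\kappa\Bigl[C(D+1)\log\frac{n\kappa M}{\varepsilon}\Bigr]^{C}.
\]
The upper bound also holds for the number of updates of the systematic-scan sampler, in any fixed order. In the setting of Theorem~\ref{thm:uniform}, the random-scan sampler satisfies
\[
T(M,\varepsilon)\le C(D+1)\,n\kappa\log^8(n\kappa M/\varepsilon).
\]
\end{corollary}

\subsection{Additional remarks}

For bounded $D$, Corollary~\ref{cor:mix} is a characterization. The sampler mixes from a warm start in $n(\log n)^{O(1)}$ steps if and only if $\kappa=(\log n)^{O(1)}$.

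The correlation coefficients of \citet{qinwang} compare $\Var[\sum_if_i(X_i)]$ with $\sum_i\Var f_i(X_i)$. Let $A$ be the coefficient of $\Dir(f)$ in Theorem~\ref{thm:main}. If $|f_i|\le1$, the theorem bounds the first quantity by $A$ times the second, plus $\delta n^2$. In this sense linear correlations control nonlinear ones.

We have not tried to optimize the exponents. The one produced by the proof of Theorem~\ref{thm:main} is large.

\section{An Example}\label{sec:example}

\subsection{Random surfaces with a convex potential}

Take a finite connected graph whose degrees are at most $D$. Fix the heights at a nonempty set of vertices to be zero, and let $x\in\R^n$ list the other heights. Let $W:\R\to(-\infty,\infty]$ be even, convex and lower semicontinuous, with $0<\int e^{-W}<\infty$. Put
\[
\pi(x)\propto\exp\Bigl\{-\sum_{\{i,j\}\text{ an edge}}W(x_i-x_j)\Bigr\},\qquad b=\frac{e^{-W(0)}}{\int e^{-W}}.
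\]
If $W$ is zero on $[-1,1]$ and infinite elsewhere, this is a uniformly random Lipschitz function.

\begin{proposition}\label{pro:surface}
We have $\tfrac12b^2\|\Cov\pi\|\le\kappa\le16D^2b^2\|\Cov\pi\|$.
\end{proposition}

\begin{proof}
It suffices to show that $1/(4Db)\le\sigma_i\le\sqrt2/b$. By approximation from below, we may assume that $W$ is finite. Let $j$ be a neighbor of the free vertex $i$. By Pr\'ekopa's theorem and symmetry, the density of $X_i-X_j$ is $e^{-W}$ times an even log-concave function. Nondecreasing functions of $|X_i-X_j|$ therefore have means no larger than under the density proportional to $e^{-W}$. Thus $\E|W'(X_i-X_j)|\le2b$. By Lemma~\ref{lem:scale} below in dimension one, we also get $\sigma_i^2\le\Var(X_i-X_j)\le2/b^2$. In the notation of that lemma, $I_i(\pi)=\frac12\int|\partial_i\pi|\le Db$, so $\sigma_i\ge1/(4Db)$.
\end{proof}

For fixed $W$ and $D$, the warm-start mixing time is therefore $n\|\Cov\pi\|$ up to logarithms, on every such graph. Suppose in addition that $W(s)-s^2/2$ is convex, as for the Gaussian free field conditioned to be Lipschitz. Then (F3) bounds $\Cov\pi$ by the inverse of the Dirichlet Laplacian. On a box of side $L$ in $\mathbb Z^d$ with zero boundary values, $L^2(\log L)^{O(1)}$ sweeps then suffice from a warm start, with constants depending on $W$ and~$d$.

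\subsection{Discussion}

\paragraph{The factor $D$ is necessary.}
For $1\le D\le n/2$, let $\pi$ be uniform on
\[
\{(x,y)\in[0,1]^D\times[0,1]^D:\ x_i+y_j\le1\text{ for all }i,j\}\times[0,1]^{n-2D}.
\]
The function $h=\max_ix_i$ has the $\mathrm{Beta}(D,D+1)$ distribution, so $1/(18D)\le\Var(h)\le1/(8D)$. Given $h$ and the index that attains it, the other $x_i$ are independent and uniform on $[0,h]$. Hence $\Var(\sum_ix_i)\lesssim D$, and exchangeability gives $\|\Cov\pi\|\lesssim1$. Every coordinate chord has mean length at least $1/2$, so $\kappa\lesssim1$. On the other hand,
\[
\Dir(h)\le\sum_i\E\Bigl(h-\max_{j\ne i}x_j\Bigr)^2\le\frac2{D(D+1)},
\]
where an empty maximum is zero. Lemma~\ref{lem:lower} gives $T(4,1/4)\ge cDn\kappa$.

This is a statement about the worst case. For the corner of the cube studied by \citet{qinwang}, $D=n-1$, and their direct calculation gives a better bound than Theorem~\ref{thm:uniform}.

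\paragraph{The spectral gap is not controlled by $\kappa$.}
On $\R^2$, let
\[
\pi(x)\propto e^{-(x_1+x_2)^2}\ind\{|x_1-x_2|\le\epsilon u\},\qquad u=x_1+x_2+1/\epsilon .
\]
As $\epsilon\to0$, $\kappa$ has a finite limit. An update from $u$ to $u'$ satisfies $|u-u'|\le\epsilon(u+u')$, so it changes $\log u$ by $O(\epsilon)$. Take $f=(1-|\log(u/\eta)|)_+$, with $\eta$ so small that the density is nearly constant on the part of its support where $u\le e^2\eta$. Then $\Dir(f)\lesssim\epsilon^2\Var(f)$. So no bound on the spectral gap in terms of $n$, $D$ and $\kappa$ is possible, and the remainder term in Theorem~\ref{thm:main} is needed.

\section{Derivation of Main Results}\label{sec:proofs}

\subsection{The scale of a full conditional}

For a log-concave density $q$, define
\[
q_i^*(x_{-i})=\sup_{x_i}q(x),\qquad I_i(q)=\int q_i^*\,\df x_{-i}.
\]
Thus $I_i(q)$ is the expected maximum of the $i$th full conditional density. Let $r_i$ be the expected distance of $X_i$ from its conditional median. Let $\ell_i(x_{-i})$ be the length of the chord of the support in direction~$i$.

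\begin{lemma}\label{lem:scale}
Let $X\sim q$ in any dimension, and write $I=I_i(q)$. Then
\[
\frac1{4I}\le r_i\le\sigma_i\le\frac{\sqrt2}{I},\qquad \mathsf h(X_i\mid X_{-i})\ge-\log I.
\]
If $q$ has compact support, then for $\tau>0$,
\begin{equation}\label{eq:smallball}
\int_{\{\ell_i\le\tau\}}q_i^*\,\df x_{-i}\le\tau I^2,\qquad \Prob(\ell_i\le\tau)\le\tau^2I^2 .
\end{equation}
\end{lemma}

\begin{proof}
A density on $\R$ with maximum $m$ has mean absolute deviation at least $1/(4m)$ and entropy at least $-\log m$. Jensen's inequality gives the two lower bounds. The inequality $r_i\le\sigma_i$ is Cauchy--Schwarz.

Let $\phi(x_{-i},u)$ be the length of the interval $\{x_i:q(x)>e^{-u}\}$. It is concave on the convex set $\{q_i^*>e^{-u}\}$. On this set $e^{-u}/I$ is a log-concave probability density, under which $\phi$ has mean $1/I$. The closure of each interval contains a fixed conditional mode. Measuring deviations from that mode and using (F1) gives $\sigma_i^2\le I\,\E\phi^3/3\le2/I^2$.

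Finally, $\ell_i$ is concave, and its mean under the log-concave density $q_i^*/I$ is at least $1/I$. So (F1) gives the first part of~\eqref{eq:smallball}. The second follows because the marginal density of $X_{-i}$ is at most $\ell_iq_i^*$.
\end{proof}

In the next two subsections we work under the following assumption.
\begin{enumerate}
\item[(H)] $\pi\propto e^{-\theta\cdot x}\ind_K$, where $K$ is a bounded polytope with nonempty interior. For all $i$, $|\theta_i|\le1$ and $I_i(\pi)\le1$. The number $\Theta\ge1$ is an upper bound on $C_P$.
\end{enumerate}
Put $\rho_i=\min(\ell_i,1)$. Let $N$ be the outward unit normal and $\df S$ the surface measure on $\partial K$. If $z$ is in the relative interior of a facet and $N_i(z)\ne0$, then $z$ is an endpoint of a chord in direction~$i$. This defines $\rho_i(z)$ and $P_if(z)$. Note that $|N_i|\,\df S=\df z_{-i}$ on each facet.

\subsection{Comparing chords at the boundary}

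\begin{lemma}\label{lem:exchange}
Under (H), for $i\ne j$ and bounded $f$,
\[
\int_{\partial K}\min\bigl(|N_i|\rho_i,|N_j|\rho_j\bigr)\,(P_if-P_jf)^2\,\pi\,\df S\lesssim\Dir_i(f)+\Dir_j(f).
\]
\end{lemma}

\begin{proof}
Let $(i,j)=(1,2)$ and $g=P_1f-P_2f$. Then $\|g\|_2^2\le2\Dir_1(f)+2\Dir_2(f)$. Fix the other coordinates, so that the section of $K$ is a polygon $K'$. By symmetry it is enough to treat the arc $\Gamma$ of $\partial K'$ on which $N_1,N_2>0$. We must show that
\[
\int_\Gamma g^2\pi\,\df w\lesssim\int_{K'}g^2\pi\,\df x_1\df x_2,\qquad\text{where }\df w=\min(\rho_1|\df z_2|,\rho_2|\df z_1|).
\]

For $z\in\Gamma$, the points $z-\rho_1e_1$ and $z-\rho_2e_2$ lie in $K'$. By convexity, so does the rectangle $R(z)=z-[0,\rho_1/2]\times[0,\rho_2/2]$. On this rectangle $\pi$ varies by a factor of at most $e$, so we may ignore it. Since $g$ is a function of $x_2$ minus a function of $x_1$,
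\[
g(z)=g(y_1,z_2)+g(z_1,y_2)-g(y),\qquad y\in R(z).
\]
Square this identity, average over $y\in R(z)$, and integrate against $w$. As $\df w\le\rho_1|\df z_2|$, the square of the first term contributes at most $2\int_{K'}g^2$. The second term is symmetric.

The square of the third term contributes $\int_{K'}g(y)^2m(y)\,\df y$, where
\[
m(y)=4\int_{\{z\in\Gamma:\,y\in R(z)\}}\min\Bigl(\frac{|\df z_2|}{\rho_2},\frac{|\df z_1|}{\rho_1}\Bigr).
\]
Put $\xi=z-y$. If $y\in R(z)$, then $0\le\xi_1\le\rho_1/2$ and $0\le\xi_2\le\rho_2/2$. Hence
\[
m(y)\le2\int_{\{z\in\Gamma:\,\xi_1,\xi_2>0\}}\min\Bigl(\frac{|\df\xi_2|}{\xi_2},\frac{|\df\xi_1|}{\xi_1}\Bigr).
\]
Consider the part of this arc where $N_1\xi_1\le N_2\xi_2$. Let $\xi,\xi'$ be two of its points, and let $N$ be the normal at $\xi$. Convexity gives
\[
N_2\xi_2'\le N_1\xi_1'+N_2\xi_2'\le N_1\xi_1+N_2\xi_2\le2N_2\xi_2.
\]
So $\xi_2$, which is strictly monotone along $\Gamma$, varies by a factor of at most~2 on this part. The integral over it is at most $\log2$. The remaining part is symmetric, and therefore $m\le4\log2$.
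\end{proof}

\subsection{A Hardy inequality for short chords}

Fix $i$, and drop it from $\ell_i$, $\rho_i$ and $I_i$. For $0<\tau\le1/2$, let $\omega=\max(\rho,\tau)^{-2}$. By~\eqref{eq:smallball}, every log-concave density $q$ with support $K$ satisfies
\begin{equation}\label{eq:omega}
\int\omega\,q\,\df x\le1+\int_\tau^12u^{-3}\,u^2I(q)^2\,\df u=1+2I(q)^2\log(1/\tau).
\end{equation}
We will apply this to the posterior of $X$ given an observation with Gaussian noise. These posteriors are the measures of stochastic localization \citep{eldan}, which \citet{ce} used to study hit-and-run. The next lemma shows that they are rarely thin. Its proof is a variant of the argument behind the HWI inequality of \citet{ov}.

\begin{lemma}\label{lem:posterior}
Assume (H). Let $0<t\le\Theta$, $0<\eta\le1/2$ and $\Lambda=\log(n/\eta)$. Let $Z=X+\sqrt t\,G$, where $X\sim\pi$ and $G$ is an independent standard Gaussian vector. Let $q_Z$ be the conditional density of $X$ given $Z$. Then
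\[
\Prob\Bigl(I(q_Z)>C\Lambda^{3/2}\sqrt{\Theta/t}\Bigr)\le\eta .
\]
\end{lemma}

\begin{proof}
It suffices to prove that $\E[I(q_Z)\mid Z\in B]\lesssim\Lambda^{3/2}\sqrt{\Theta/t}$ whenever $m=\Prob(Z\in B)\ge\eta$.

\emph{Step 1: reduction.}
Let $F_0(x)=\Prob(x+\sqrt t\,G\in B)$ and $F=F_0+\eta$. The sub-Gaussian bound $|\E[G\ind_A]|\le\Prob(A)\sqrt{2\log(1/\Prob(A))}$ shows that $|\nabla F_0|\le F_0\sqrt{2\log(1/F_0)/t}$. Hence $\log F$ is Lipschitz with constant $L=\sqrt{2\Lambda/t}$. Also, $\eta\le F\le2$ and $\int F\,\df\pi\le2m$.

On a chord, the maximum of a function is at most its average plus its variation. Therefore
\[
I(q_Z)\le\E\bigl[\,1/\ell+1+|G_i|/\sqrt t\;\big|\;Z\,\bigr].
\]
By~\eqref{eq:smallball}, $\int_{\{\ell<\eta\}}\ell^{-1}\df\pi\le\eta\le m$. It follows that
\begin{equation}\label{eq:J}
\E[I(q_Z);Z\in B]\le J+3m+Cm\sqrt{\Lambda/t},\qquad J=\int_{\{\eta\le\ell\le1\}}\frac F\ell\,\df\pi .
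\end{equation}
Note that $J\le2I(\pi)\le2$. We may assume $J\ge m$. Define the probability density
\[
\nu=\frac{F\,\ind\{\eta\le\ell\le1\}}{J\ell}\,\pi ,
\]
so that $\nu\le M\pi$ with $M=2\eta^{-2}$.

\emph{Step 2: a coupling.}
Take $\epsilon=(Mn)^{-2}$ and $R=C\sqrt\Theta\log(1/\epsilon)$. By (F2), $\nu(A)\le\pi(A^R)+M\epsilon$ for all $A$. By (F6) and the fourth moment bound in (F2), the quadratic Wasserstein distance satisfies
\[
W_2(\nu,\pi)^2\le R^2+C\sqrt{M\epsilon}\,\sqrt M\,n\Theta\lesssim\Theta\Lambda^2 .
\]
Let $U\sim\nu$ and $Y=U_{-i}$. Couple $Y$ optimally with a vector $Y'$ distributed as $X_{-i}$. Define $U'\sim\pi$ by setting $U'_{-i}=Y'$ and drawing $U_i'$ from the full conditional of $\pi$, independently of $U_i$ given $Y$. Both $U_i$ and $U_i'$ are within $C\sqrt\Theta\Lambda$ of $\E X_i$ in mean square. Hence $\E|U-U'|\le W$, where $W=C\sqrt\Theta\Lambda$.

\emph{Step 3: interpolation.}
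For $0<s<1$, let $\nu_s$ be the law of $U^s=(1-s)U+sU'$. Write $V=-\log\pi$ and $\mathsf h_i=\mathsf h(X_i\mid X_{-i})$. Lemma~\ref{lem:scale} gives $\mathsf h_i\ge0$. Adding an independent variable does not decrease entropy, so (F5) gives
\[
\mathsf h(U^s)=\mathsf h(U^s_{-i})+\mathsf h(U_i^s\mid Y)\ge(1-s)\mathsf h(Y)+s\,\mathsf h(Y')+\log s+\mathsf h_i .
\]
We have $\E V(U')-\mathsf h(Y')=\mathsf h_i$. Since $\mathsf h(U_i\mid Y)\le\E\log\ell(Y)$, we also have
\[
\E V(U)-\mathsf h(Y)=\KL(\nu\|\pi)+\mathsf h(U_i\mid Y)\le\E\log F(U)-\log J .
\]
By convexity of $V$, these facts imply
\[
\KL(\nu_s\|\pi)=\E V(U^s)-\mathsf h(U^s)\le(1-s)\bigl[\E\log F(U)-\log J\bigr]-\log s .
\]
In the other direction, the variational formula for relative entropy gives
\[
\KL(\nu_s\|\pi)\ge\E\log F(U^s)-\log\int F\,\df\pi\ge\E\log F(U)-sLW-\log(2m).
\]
Compare the two bounds, and use $F\ge\eta$ and $J\le2$. The result is
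\[
\log J\le\log(2m/s)+s\bigl[LW+\log(2/\eta)\bigr].
\]
The choice $1/s=LW+\log(2/\eta)$ yields $J\lesssim m\Lambda^{3/2}\sqrt{\Theta/t}$. Now apply~\eqref{eq:J}.
\end{proof}

\begin{lemma}\label{lem:hardy}
Assume (H), and let $\Lambda=\log(n\Theta/\tau)$. For bounded $g\in H^1(K)$,
\[
\int g^2\omega\,\df\pi\lesssim\Lambda^6\bigl(\|g\|_2^2+\Theta\|\nabla g\|_2^2\bigr)+\Lambda^2\tau\|g\|_\infty^2 .
\]
\end{lemma}

\begin{proof}
Let $(Z_t)$ be a Brownian motion started from $X\sim\pi$. Put $t_j=2^{-j}\Theta$, and let $k\lesssim\Lambda$ be the first index with $t_k\le\tau^2$. Let $\mathcal F_j=\sigma(Z_t:t\ge t_j)$ and $g_j=\E[g(X)\mid\mathcal F_j]$. The conditional density of $X$ given $\mathcal F_j$ is the posterior given $Z_{t_j}$. By (F3),
\[
\E[g(X)-g_j]^2\le t_j\|\nabla g\|_2^2,\qquad\text{and hence}\qquad\E(g_j-g_{j-1})^2\le2t_j\|\nabla g\|_2^2 .
\]
Apply~\eqref{eq:omega} and Lemma~\ref{lem:posterior} with $\eta=\tau^3$. Outside an event of probability $\tau^3$, we get $\E[\omega(X)\mid\mathcal F_j]\lesssim\Lambda^4\Theta/t_j$. On that event we use $\omega\le\tau^{-2}$. Thus
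\begin{align*}
\E[\omega\,g_0^2]&\lesssim\Lambda^4\|g\|_2^2+\tau\|g\|_\infty^2,\\
\E[\omega\,(g_j-g_{j-1})^2]&\lesssim\Lambda^4\Theta\|\nabla g\|_2^2+\tau\|g\|_\infty^2\qquad(1\le j\le k),\\
\E[\omega\,(g(X)-g_k)^2]&\le\|\nabla g\|_2^2 .
\end{align*}
The $k+2$ pieces add up to $g(X)$, and the triangle inequality finishes the proof.
\end{proof}

\subsection{Polyhedral targets}

\begin{proposition}\label{pro:core}
Let $\pi\propto e^{-\theta\cdot x}\ind_K$ be a probability density, where $K$ is a possibly unbounded polyhedron. Suppose that $|\theta_i|\le1$ and $\sigma_i\ge2$ for all $i$. Let $d_i$ bound the number of $j\ne i$ such that $N_iN_j\ne0$ on some facet. Then, for bounded $f$ and $\delta\in(0,1/2]$,
\[
\Var(f)\le C\|\Cov\pi\|\log^7\Bigl(\frac{n\|\Cov\pi\|}{\delta}\Bigr)\sum_i(1+d_i)\Dir_i(f)+\delta\|f\|_\infty^2 .
\]
\end{proposition}

\begin{proof}
Intersecting $K$ with large cubes does not increase the $d_i$. By~\eqref{eq:approx}, we may therefore assume that $K$ is bounded and $\sigma_i\ge\sqrt2$. By Lemma~\ref{lem:scale} and (F2), assumption (H) holds with $\Theta=C\|\Cov\pi\|\log n$. We may also assume that $|f|\le1$ on $\R^n$ and $\Var(f)>\delta$. Write $\mathcal D=\sum_i(1+d_i)\Dir_i(f)$.

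\emph{Step 1: a tangential vector field.}
Let $K_m$ be smooth convex bodies decreasing to $K$, and let $\pi_m\propto e^{-\theta\cdot x}\ind_{K_m}$. If the constant in $\Theta$ is large, (F2) shows that their Poincar\'e constants are eventually at most $\Theta$. With the semigroup of (F4), put
\[
u_m=\int_0^\Theta H_tf\,\df t,\qquad g_m=-\mathcal Lu_m=f-H_\Theta f .
\]
Under $\pi_m$, the spectral theorem gives
\[
\langle f,g_m\rangle\ge\tfrac12\Var(f),\qquad\|g_m\|_2^2\le\Var(f),\qquad\|\nabla u_m\|_2^2\le\Theta\Var(f).
\]
By (F4), $|\nabla u_m|\le\sqrt{2\Theta}$, and the Hessian of $u_m$ has squared $L^2$ norm at most $\Var(f)$. Pass to weak limits on $K$ along a subsequence. We obtain $g\in L^2(\pi)$ and $v\in H^1(K;\R^n)$ with
\begin{equation}\label{eq:field}
\begin{gathered}
\langle f,g\rangle_\pi\ge\tfrac12\Var(f),\qquad|v|\le\sqrt{2\Theta},\\
\sum_i\|v_i\|_2^2\le\Theta\Var(f),\qquad\sum_i\|\nabla v_i\|_2^2\le\Var(f).
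\end{gathered}
\end{equation}
Moreover, $\int v\cdot\nabla\varphi\,\df\pi=\int g\varphi\,\df\pi$ for all smooth $\varphi$ on $\R^n$. So $g\pi=-\operatorname{div}(\pi v)$ inside $K$, and the trace of $v$ satisfies $v\cdot N=0$ on $\partial K$.

\emph{Step 2: integration along chords.}
In $\int f\,\partial_i(\pi v_i)\,\df x$, split $f$ as $(f-P_if)+P_if$. The second part is constant on chords in direction~$i$. Hence
\begin{equation}\label{eq:parts}
-\langle f,g\rangle_\pi=\sum_i\int(f-P_if)(\partial_iv_i-\theta_iv_i)\,\df\pi+\int_{\partial K}\sum_iN_iv_i\,P_if\;\pi\,\df S .
\end{equation}
By~\eqref{eq:field}, the first sum is at most $C\sqrt{\Theta\Var(f)\mathcal D}$ in absolute value.

For $z\in\partial K$, let $j(z)$ be the first index that maximizes $|N_j|\rho_j$. Since $v\cdot N=0$, we can replace $P_if$ by $P_if-P_{j(z)}f$ in the boundary integral. Fix $\tau\in(0,1/2]$. By~\eqref{eq:smallball},
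\[
\int_{\partial K\cap\{\rho_i<\tau\}}|N_i|\,\pi\,\df S\le2\tau .
\]
So the terms with $\rho_i<\tau$ contribute at most $Cn\tau\sqrt\Theta$. By Cauchy--Schwarz, the others contribute at most $\sqrt{A_1A_2}$, where
\[
A_1=\sum_i\int_{\partial K}|N_i|\rho_i\,(P_if-P_{j(z)}f)^2\,\pi\,\df S,\qquad
A_2=\sum_i\int_{\partial K\cap\{\rho_i\ge\tau\}}|N_i|\,\frac{v_i^2}{\rho_i}\,\pi\,\df S .
\]

\emph{Step 3: the two factors.}
The weight $|N_i|\rho_i$ in $A_1$ is the smaller of the weights of $i$ and $j(z)$. Only pairs that share a facet contribute. Lemma~\ref{lem:exchange} therefore gives $A_1\lesssim\mathcal D$.

On the segment of length $\rho_i$ at the end $z$ of a chord,
\[
\frac{v_i(z)^2}{\rho_i}\le2\int\Bigl[\frac{v_i^2}{\rho_i^2}+(\partial_iv_i)^2\Bigr]\df x_i ,
\]
and $\pi$ varies by a factor of at most $e$. Apply Lemma~\ref{lem:hardy} to each $v_i$, and sum using~\eqref{eq:field}. With $\Lambda=\log(n\Theta/\tau)$, this gives
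\[
A_2\lesssim\Lambda^6\Theta\Var(f)+\Lambda^2\tau n\Theta .
\]
Choose $\tau=c\delta/(n\Theta)$ with $c$ small. Since $\Var(f)>\delta$, both error terms involving $\tau$ can be absorbed. Then~\eqref{eq:field} and~\eqref{eq:parts} give $\Var(f)\lesssim\sqrt{\Lambda^6\Theta\Var(f)\mathcal D}$, which proves the proposition.
\end{proof}

To obtain Theorem~\ref{thm:uniform}, write each set $\{V_a=0\}$ as a countable intersection of halfspaces that involve only the coordinates in $S_a$. Finite intersections of these halfspaces with a bounding box form polytopes that decrease to the body. For each polytope, rescale the coordinates so that $\sigma_i=2$. Then $\|\Cov\pi\|=4\kappa$, and Proposition~\ref{pro:core} applies with $\theta=0$. Pass to the limit using~\eqref{eq:approx}.

\subsection{General log-concave factors}

We now prove Theorem~\ref{thm:main}. Put $k=D+1\le n$. Assign each factor to one of its coordinates, and merge the factors assigned to the same coordinate. There are now $n$ factors, possibly zero, and we may take $S_a$ to consist of $a$ and its neighbors. Each $S_a$ has at most $k$ elements, and each coordinate lies in at most $k$ of these sets.

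Each $V_a$ is an increasing limit of maxima of finitely many affine functions. The sums of these approximations are eventually coercive. Indeed, $V=\sum_aV_a$ exceeds $V(x_0)+1$ on a large sphere around a point $x_0$ of its domain, and by compactness so do the approximations from some stage on. By~\eqref{eq:approx}, we may thus assume that each $V_a$ is finite and piecewise linear. We scale the coordinates so that $\sigma_i=1$. Then $\|\Cov\pi\|=\kappa$.

\subsubsection{Centering the factors}

Since $\E\nabla V(X)=0$, subtracting $x\cdot\E\nabla V_a(X)$ from each $V_a$ does not change $\pi$. So we assume that $\E\nabla V_a(X)=0$.

\begin{lemma}\label{lem:center}
After a constant is added to $V_a$, we have $V_a\ge0$, $\E V_a\le k$, and $\E|\partial_iV_a|\le18k$ for all~$i$.
\end{lemma}

\begin{proof}
Let $\mu=\E X$. The marginal density of $X_{S_a}$ is $e^{-V_a-W}$, with $W$ convex by Pr\'ekopa's theorem. Integration by parts gives $\E[\nabla(V_a+W)\cdot(X-\mu)]=|S_a|$. Convexity gives $\E[\nabla W\cdot(X-\mu)]\ge\E W-W(\mu)\ge0$. Hence
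\begin{equation}\label{eq:virial}
\E[\nabla V_a(X)\cdot(X-\mu)]\le k .
\end{equation}
Taking expectations in the tangent inequality $V_a(y)\ge V_a(X)+\nabla V_a(X)\cdot(y-X)$ shows that $V_a(y)\ge\E V_a-k$ for all $y$. Normalizing to $\inf V_a=0$ gives the first two claims.

Condition $X$ on $X_i$ being above, or below, its conditional median. Each event has probability $1/2$ and is independent of $X_{-i}$. The conditional means are $\mu\pm r_ie_i$, so Jensen's inequality gives $V_a(\mu\pm r_ie_i)\le2k$. The tangent inequality at these two values of $y$ yields
\[
r_i|\partial_iV_a(X)|\le2k+\nabla V_a(X)\cdot(X-\mu).
\]
Take expectations and use~\eqref{eq:virial}. By Lemma~\ref{lem:scale}, $r_i\ge1/6$.
\end{proof}

\subsubsection{Auxiliary variables}

Following \citet{es}, introduce one variable for each factor. Let $T_a=V_a(X)+E_a$, where the $E_a$ are independent standard exponential variables. The density of $(X,T)$ is
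\[
\tilde\pi(x,t)\propto e^{-\sum_at_a}\,\ind\{t_a\ge V_a(x)\text{ for all }a\}.
\]
Its support is a polyhedron in $\R^{2n}$ in which each coordinate shares facets with at most $k^2$ others. The conditional variance of $T_a$ is~1. A chord in direction $x_i$ has two endpoints of equal density, so integrating over the boundary gives
\[
I_i(\tilde\pi)=\frac12\sum_a\E|\partial_iV_a|\le9k^2 .
\]
By Lemma~\ref{lem:scale}, Proposition~\ref{pro:core} applies once all coordinates are multiplied by $72k^2$.

Let $\tilde\kappa=\|\Cov\tilde\pi\|$, which is finite and at least~1. If $f$ depends only on $x$, then updates of $t$ contribute nothing to its Dirichlet form. Also, conditioning on $T$ can only decrease expected conditional variances. Therefore, under $\pi$,
\begin{equation}\label{eq:lifted}
\Var(f)\le Ck^6\,\tilde\kappa\log^7(n\tilde\kappa/\delta)\,\Dir(f)+\delta\|f\|_\infty^2 .
\end{equation}

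\subsubsection{The covariance of the auxiliary variables}

In view of~\eqref{eq:lifted}, the next lemma completes the proof of Theorem~\ref{thm:main}.

\begin{lemma}
We have $\tilde\kappa\le\kappa\,[Ck\log(n\kappa)]^C$.
\end{lemma}

\begin{proof}
Clearly
\[
\tilde\kappa\lesssim\kappa+\max_{|\alpha|=1}\Var\Bigl(\sum_a\alpha_aV_a\Bigr).
\]
Fix a unit vector $\alpha$ and a number $L\ge1$. Let $V_a^L(x)=\inf_y\{V_a(y)+L\sum_i|x_i-y_i|\}$. This function depends only on $x_{S_a}$, and its partial derivatives are bounded by $L$. The remainder $R_a=V_a-V_a^L$ lies in $[0,V_a]$. It vanishes wherever all partial derivatives of $V_a$ are bounded by $L$. By Lemma~\ref{lem:center},
\[
\Prob(R_a>0)\le18k^2/L .
\]
Let $B=Ck\log n$, and split $V_a=V_a^L+(R_a-B)_++\min(R_a,B)$.

The gradient of $\sum_a\alpha_aV_a^L$ has length at most $kL$. By (F2), the variance of this sum is at most $Ck^2L^2\kappa\log n$.

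The variable $T_a\ge R_a$ is nonnegative and log-concave, with mean at most $k+1$. It has an exponential tail on that scale. If the constant in $B$ is large, then $\|(R_a-B)_+\|_2^2\le1/n$. So $\sum_a\alpha_a(R_a-B)_+$ has variance at most~1.

Finally, $h=\sum_a\alpha_a\min(R_a,B)$ satisfies $\|h\|_\infty^2\le nB^2$ and
\[
\Dir(h)\le\sum_i\E\Bigl[\sum_{a:\,i\in S_a}\alpha_a\min(R_a,B)\Bigr]^2\le\frac{18k^4B^2}{L}.
\]
Apply~\eqref{eq:lifted} to $h$ with $\delta=1/(nB^2)$. Adding the three contributions gives
\[
\tilde\kappa\le Ck^2L^2\kappa\log n+\frac{Ck^{12}\log^9(n\tilde\kappa)}{L}\,\tilde\kappa .
\]
Choose $L$ so that the last term equals $\tilde\kappa/2$. Then $\tilde\kappa\lesssim\kappa k^{26}\log^{19}(n\tilde\kappa)$. Since $k\le n$, taking logarithms shows that $\log(n\tilde\kappa)\lesssim\log(n\kappa)$. The lemma follows.
\end{proof}

\subsection{Mixing times}

It remains to prove Corollary~\ref{cor:mix}. The lower bound is Lemma~\ref{lem:lower}, applied to a linear function that attains $\kappa$.

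For the upper bounds, take $\delta=\varepsilon^2/M^2$. Let $A\ge1$ be the resulting coefficient of $\Dir(f)$ in Theorem~\ref{thm:main}, or in Theorem~\ref{thm:uniform} with each $d_i$ replaced by $D$. The relative density $f_t=\df(\nu P^t)/\df\pi$ takes values in $[0,M]$. Since $P^2\preceq P$,
\[
\Var(f_{t+1})\le\Var(f_t)-\frac{\Dir(f_t)}n\le\Var(f_t)-\frac{\Var(f_t)-\varepsilon^2}{nA}.
\]
Thus $\Var(f_t)\le Me^{-t/(nA)}+\varepsilon^2$. The total variation distance is at most $\frac12\sqrt{\Var(f_t)}$, so $\lceil nA\log(M/\varepsilon^2)\rceil$ steps suffice.

For the systematic scan we use the argument of \citet{aav}. Label the coordinates in the order of the scan. Let $g_0$ be the relative density before a sweep, and let $g_j=P_jg_{j-1}$. Then
\[
\Var(g_0)-\Var(g_n)=\sum_j\|g_j-g_{j-1}\|_2^2 .
\]
The quantity $\|g_j-P_ig_j\|_2$ is zero at $j=i$. If $j$ is not adjacent to $i$, then $P_i$ and $P_j$ commute, so step $j$ does not increase it. If $j$ is adjacent to $i$, step $j$ increases it by at most $\|g_j-g_{j-1}\|_2$. Hence $\Dir(g_n)\le D^2[\Var(g_0)-\Var(g_n)]$. Combined with $\Var(g_n)\le A\,\Dir(g_n)+\varepsilon^2$, this gives
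\[
\Var(g_n)-\varepsilon^2\le\Bigl(1-\frac1{1+AD^2}\Bigr)\bigl[\Var(g_0)-\varepsilon^2\bigr].
\]
So $\lceil(1+AD^2)\log(M/\varepsilon^2)\rceil$ sweeps suffice.

\end{document}
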